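\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{On the Size of the Defect Table of a Memory with Stuck-at Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary memory whose cells are stuck independently with probability $\beta$ has capacity $1-\beta$ if the encoder or the decoder knows the defects. We ask how short a description of the defects can be if both sides read it and the capacity is to remain $1-\beta$, with vanishing average error probability. For the binary defect channel (BDC) with $\beta\le 1/2$, the answer is exactly $h(\beta)-\beta/2$ bits per cell, where $h$ is the binary entropy function. This is less than the entropy of the defect locations, which is what the decoder alone would need. For $\beta>1/2$ we give bounds whose ratio tends to one as $\beta\to1$. If all defects are stuck at 0, we find the exact answer for $\beta=1/2$ and for every $\beta\ge 2/3$. It has infinitely many corners, so no single-letter formula with bounded alphabets describes it. The converses hold for all codes, linear or not.
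\end{abstract}

\section{Introduction}

The binary defect channel (BDC) of Kuznetsov and Tsybakov \cite{KT} models a memory in which each cell is stuck at 0 with probability $\beta/2$, stuck at 1 with probability $\beta/2$, and normal with probability $\gamma=1-\beta$. A decoder that knows the defects can treat them as erasures, and an encoder that knows them can mask them. Both methods store $\gamma$ bits per cell. Kim and Kumar \cite{KK} showed that the two methods are dual, down to their linear equations and their bounds on the failure probability.

Both methods take the defect information as given. The decoder uses the locations, which have entropy $h(\beta)$ bits per cell. The encoder uses the locations and the stuck-at values, which have entropy $h(\beta)+\beta$. This information has to be recorded somewhere, and a natural place is a \emph{defect table} that is consulted for both writing and reading. We ask for the smallest rate of such a table at which no capacity is lost. This rate is denoted by $R^*(\beta)$ for the BDC, and by $R_0^*(\beta)$ for the memory whose defects are all stuck at 0.

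Rate-limited defect information was introduced by Heegard and El Gamal \cite{HEG}, who gave an achievable rate and the capacity in the extreme cases. Ahlswede and Han \cite{AH} studied a description sent to the decoder. The capacity is known when one side knows the state completely \cite{RSS,St}, and help of limited rate is well understood for additive noise \cite{LM}. Our question is the analogue of Cover's problem \cite{Co}, which asks for the least relay rate that is as good as an unlimited one; see \cite{WBO,EGN}. In that problem only the decoder is helped. Here the codebook may also depend on the description, and we know of no earlier result that determines $R^*(\beta)$ or $R_0^*(\beta)$ for any $0<\beta<1$.

Our main result is that
\begin{equation}\label{eq:main}
R^*(\beta)=h(\beta)-\frac{\beta}{2}\qquad\text{for }0<\beta\le\frac12 .
\end{equation}
A table that only the decoder reads needs rate $h(\beta)$. In this range, therefore, showing the table to the encoder saves exactly half a bit per defect. The saving is much larger when normal cells are rare: $R^*(\beta)=(1+\log e)\gamma+O(\gamma^2)$ as $\gamma\to0$, whereas $h(\beta)\sim\gamma\log(1/\gamma)$. Throughout, $\log$ has base 2.

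To state the second result, let $z$ be the piecewise linear function with vertices $(1/\ell,(\log \ell)/\ell)$, $\ell=1,2,\ldots$, so that
\begin{equation}\label{eq:z}
z(\gamma)=\gamma\log\ell+(1-\ell\gamma)\log\Bigl(1+\frac1\ell\Bigr)\qquad\text{for }\frac1{\ell+1}\le\gamma\le\frac1\ell .
\end{equation}
We will show that
\begin{equation}\label{eq:main0}
R_0^*(\beta)=h(\beta)-z(\gamma)\qquad\text{for }\beta=\frac12\text{ and for }\frac23\le\beta<1 .
\end{equation}
Outside the ranges in \eqref{eq:main} and \eqref{eq:main0} we obtain only upper and lower bounds.

The optimal schemes tell neither side where all the defects are. The table divides the memory into groups that contain one normal cell each, and the encoder repeats one bit throughout each group. Such a division is a perfect hash function, and the count of such functions that we use is classical \cite{FK}. The closest earlier coding idea that we know is due to Nair, Xia, and Yazdanpanah \cite{NXY}. They beat the Han--Kobayashi region by repeating a symbol over two channel uses, in at most one of which the interferer is active.

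Most of our work goes into the converses. We regard each bit of an arbitrary capacity achieving code as a Boolean function of the bits on the normal cells. We then use its Fourier expansion \cite{OD} to show that a defect is best hidden when its bit is a copy of one normal bit. The argument also uses Marton's coupling \cite{Ma} and a chain rule in random order, as in Radhakrishnan's proof of Bregman's theorem \cite{Ra}.

Section~\ref{sec:coding} gives the model and the coding schemes. Section~\ref{sec:converse} proves the converses. Section~\ref{sec:num} evaluates the results, and Section~\ref{sec:conc} concludes.

\section{Coding with a Defect Table}\label{sec:coding}

\subsection{Channel Model}

Let $0<\beta<1$. The state $S\in\{0,1,\lambda\}^n$ has i.i.d.\ components with $P(S_i=\lambda)=\gamma$. In the BDC, $P(S_i=0)=P(S_i=1)=\beta/2$. In the \emph{stuck-at 0 channel}, $P(S_i=0)=\beta$. The set of normal cells is $\cN=\{i:S_i=\lambda\}$, and the set of defects is its complement $\cU$. An input $X\in\{0,1\}^n$ produces the output $Y$ with $Y_i=X_i$ on $\cN$ and $Y_i=S_i$ on $\cU$.

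A code consists of a table $T=\tau(S)$, an encoder $X=f(M,T)$, and a decoder that estimates $M$ from $(Y,T)$. The message $M$ is uniform and independent of $S$. The error probability is averaged over $M$ and $S$, so randomized codes offer no advantage. The table rate is $\frac1n\log|\mathcal T|$, where $\mathcal T$ is the range of $\tau$.

Let $C(\beta,R)$ be the supremum of the message rates achievable with vanishing error probability and table rate at most $R$. Clearly $C(\beta,R)\le\gamma$. The quantities $R^*(\beta)$ and $R_0^*(\beta)$ are defined as $\inf\{R:C(\beta,R)=\gamma\}$ for the two channels.

\subsection{Grouping Defects with Normal Cells}

A set is a \emph{transversal} of a partition if it contains exactly one element of each group.

\begin{lemma}[cf.\ \cite{FK}]\label{lem:hash}
For $1\le k\le n$ there is a list of at most $\lceil n\binom nk2^{-nz(k/n)}\rceil$ partitions of $\{1,\ldots,n\}$, each into $k$ groups whose sizes differ by at most one, such that every $k$-set is a transversal of one of them.
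\end{lemma}
\begin{IEEEproof}
With $\ell=\lfloor n/k\rfloor$, such a partition has $\ell^k(1+1/\ell)^{n-\ell k}=2^{nz(k/n)}$ transversals. Take the stated number of independently and randomly permuted copies of it. A given $k$-set is missed with probability at most $e^{-n}$, and there are at most $2^n$ such sets.
\end{IEEEproof}

Fix a small $\epsilon>0$, and let the message have $\lfloor(\gamma-\epsilon)n\rfloor$ bits. We declare a failure unless $k=|\cN|$ is within $\epsilon n$ of $\gamma n$. This failure has vanishing probability.

\emph{Table:} Record $k$ and the index of a partition of which $\cN$ is a transversal.

\emph{Encoding:} Pad the message with zeros to obtain $(m_1,\ldots,m_k)$. Write $m_t$ to every cell of group $t$.

\emph{Decoding:} Add the outputs of group $t$ modulo 2. The result is $m_t\oplus q_t$, where $q_t$ is the parity of the stuck-at values in that group.

It remains to let the decoder find the parities $q_t$.

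\begin{theorem}\label{thm:ach}
For $0<\beta<1$, we have $R_0^*(\beta)\le h(\beta)-z(\gamma)$ and $R^*(\beta)\le h(\beta)-z(\gamma)+\gamma$. If $\beta\le1/2$, then $R^*(\beta)\le h(\beta)-\beta/2$.
\end{theorem}
\begin{IEEEproof}
The rate of the table above tends to $h(\beta)-z(\gamma)$ as $n\to\infty$ and then $\epsilon\to0$. In the stuck-at 0 channel every $q_t$ is zero. In the BDC we may append all the $q_t$ to the table. This proves the first two bounds.

Now let $\beta\le1/2$, so that $z(\gamma)=\beta$. At most $2\epsilon n$ groups have more than two cells, and at most $2\epsilon n+1$ groups carry padding. Append $q_t$ to the table for these groups. A group with one cell has $q_t=0$. The remaining groups are pairs, and there are at most $(\beta+\epsilon)n$ of them.

A pair outputs $m_t$ and $q_t$ in an unknown order. If its two outputs agree, the decoder learns $q_t$. Otherwise it regards $q_t$ as erased. Since the message bits are uniform and independent of $S$, the stuck-at values of the pairs reach the decoder through a binary erasure channel with erasure probability $1/2$. With high probability there are at most $(\beta/2+\epsilon)n$ erasures.

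Append to the table a syndrome of these stuck-at values, of length $\lceil(\beta/2+2\epsilon)n\rceil$. For a uniformly random parity check matrix, the linear equations for the erased values have more than one solution with probability at most $2^{-\epsilon n}$. Hence some fixed matrix gives vanishing error probability. The table rate tends to $h(\beta)-\beta+\beta/2$ as $\epsilon\to0$.
\end{IEEEproof}

\section{Lower Bounds on the Table Rate}\label{sec:converse}

Suppose that $C(\beta,R)=\gamma$. A diagonal argument gives a sequence of codes with table rate at most $R$, message rate tending to $\gamma$, and error probability tending to zero. We fix such a sequence. In this section $H$ and $I$ are measured in nats, while $h$ remains in bits.

We will often use the following form of Fano's inequality. If two binary strings of length at most $n$ have expected Hamming distance $o(n)$, then each has conditional entropy $o(n)$ given the other.

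\subsection{Code Bits as Boolean Functions}

The table is a function of $S$, and $X$ is independent of $S$ given $T$. Since $H(M\mid Y,T)=o(n)$ and $H(Y\mid S)=I(M;Y\mid S)$, we have
\begin{align}
H(X\mid Y,T)&=o(n),\qquad H(X\mid T)\le\gamma n\ln2+o(n),\label{eq:f1}\\
H(X_{\cN}\mid S)&=H(Y\mid S)\ge\gamma n\ln2-o(n).\label{eq:f2}
\end{align}
Put $\chi_i=(-1)^{X_i}$. By \eqref{eq:f2} the bits on the normal cells are nearly uniform. We first replace them by exactly uniform ones, using the coupling of \cite{Ma}.

\begin{lemma}\label{lem:couple}
There are numbers $\eta=\eta_n\to0$, a set $\cA\subseteq\cN$ determined by $S$, and a random vector $\xi\in\{\pm1\}^{\cA}$ such that $\E|\cN\setminus\cA|=o(n)$, the vector $\xi$ is uniform given $S$, and $P(\chi_j\ne\xi_j\mid S)\le\eta$ for every $j\in\cA$.
\end{lemma}
\begin{IEEEproof}
Fix $S=s$ and go through $\cN$ in order. At cell $j$, couple the law of $\chi_j$ given the earlier bits of $X_{\cN}$ maximally with a uniform sign $\xi_j$. Each $\xi_j$ is uniform given all earlier pairs, so the signs are independent. Finally draw $X_{\cU}$ from its law given $(S,X_{\cN})$.

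Let $e_j=P(\chi_j\ne\xi_j\mid S=s)$. By Pinsker's inequality and the chain rule,
\[
2\sum_{j\in\cN}e_j^2\le|\cN|\ln2-H(X_{\cN}\mid S=s).
\]
So \eqref{eq:f2} and the Cauchy--Schwarz inequality give $\E\sum_je_j\le\eta^2n$ for some positive $\eta\to0$. Take $\cA=\{j\in\cN:e_j\le\eta\}$ and restrict $\xi$ to $\cA$.
\end{IEEEproof}

Define the string $\widetilde Y$ by $(-1)^{\widetilde Y_j}=\xi_j$ on $\cA$, $\widetilde Y_i=S_i$ on $\cU$, and $\widetilde Y_i=0$ on $\cN\setminus\cA$. Its expected distance from $Y$ is $o(n)$. Hence
\begin{equation}\label{eq:f3}
H(\widetilde Y\mid Y)=o(n),\qquad H(X\mid\widetilde Y,T)=o(n),\qquad H(\cN\mid\cA)=o(n).
\end{equation}
To \emph{complete} a vector $\xi'\in\{\pm1\}^{\cA}$ means to draw $X'$, with fresh randomness, from the law of $X$ given $S$ and $\xi=\xi'$. We then define $\chi'$ and $\widetilde Y'$ in the obvious way. If $\xi'$ is uniform given $S$, then $(S,\xi',X')$ has the same law as $(S,\xi,X)$.

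For a fixed $S$ and any cell $i$, write
\[
F_i(\xi)=\E[\chi_i\mid S,\xi]=\sum_{J\subseteq\cA}\widehat F_i(J)\prod_{j\in J}\xi_j,\qquad a_{ij}=\widehat F_i(\{j\}).
\]
Since $|F_i|\le1$, we have $\sum_J\widehat F_i(J)^2\le1$. The following two objects depend only on $T$:
\[
\rho_{ii'}=\E[\chi_i\chi_{i'}\mid T],\qquad \cV=\{i:|\E[\chi_i\mid T]|\le2\eta\}.
\]
Conditioning on $S$ instead of $T$ does not change these expectations. So $|\widehat F_i(\emptyset)|\le2\eta$ for $i\in\cV$. Lemma~\ref{lem:couple} also gives $\cA\subseteq\cV$ and
\begin{equation}\label{eq:rho}
|\rho_{ij}-a_{ij}|\le2\eta,\qquad|\rho_{jj'}|\le4\eta
\end{equation}
for all cells $i$ and all distinct $j,j'\in\cA$.

Let $K=(T,X,Y,\widetilde Y)$ for the BDC, and let $K=T$ for the stuck-at 0 channel.

\begin{lemma}\label{lem:reduce}
For both channels, $nR\ln2\ge nh(\beta)\ln2-H(\cA\mid K)-o(n)$.
\end{lemma}
\begin{IEEEproof}
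We have $nR\ln2\ge H(T)=H(S)-H(S\mid T)$. For the stuck-at 0 channel, $S$ is equivalent to $\cN$, and the claim follows from \eqref{eq:f3}.

For the BDC, $H(S)=n(h(\beta)+\beta)\ln2$, and $(\cN,Y)$ determines $S$. By \eqref{eq:f2},
\[
H(S\mid T)=H(Y\mid T)-H(Y\mid S)+H(\cN\mid Y,T)\le\beta n\ln2+H(\cN\mid Y,T)+o(n).
\]
By \eqref{eq:f1} and \eqref{eq:f3}, $H(K\mid Y,T)=o(n)$. Hence $H(\cN\mid Y,T)\le H(\cA\mid K)+o(n)$.
\end{IEEEproof}

\subsection{Describing the Normal Cells}

We bound $H(\cA\mid K)$ by revealing the elements of $\cA$ in random order. At each stage, the cells already revealed are used to rule out other cells.

Fix an integer $L$, and let $p\in\{1/L,2/L,\ldots,1\}$. Put each element of $\cA$ independently into a \emph{hidden set} $\cB$ with probability $p$, and call $\cR=\cA\setminus\cB$ the \emph{revealed set}. A random set $\cP_p$ of cells is a \emph{candidate set} if
\begin{equation}\label{eq:cand}
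I(\cA;\cP_p\mid K,\cR)=o(n)\qquad\text{and}\qquad\E|\cB\setminus\cP_p|=o(n).
\end{equation}
We write $\lesssim$ for an inequality that holds up to an additive term which vanishes as $n\to\infty$ and then $L\to\infty$. In statements about one cell, this term and all $o(1)$ terms are uniform in the cell and in $S$.

\begin{lemma}\label{lem:reveal}
Let $\cP_p$ be a candidate set for each $p$. Let $\omega_1,\ldots,\omega_n\in[0,1]$ be functions of $K$ that are positive on $\cA$. Then
\begin{equation}\label{eq:reveal}
\frac1nH(\cA\mid K)\lesssim\frac1n\E\Biggl[\sum_{j\in\cA}\Bigl(\ln\frac1{\omega_j}-1\Bigr)+\sum_{r=1}^L\frac1r\sum_{i\in\cP_{r/L}}\omega_i\Biggr].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Give the elements of $\cA$ independent uniform labels in $\{1,\ldots,L\}$. Let $\cA_r$ be the set with label $r$, and let $\cR_r$ be the set with labels above $r$. Then $\cR_r$ is a revealed set for $p=r/L$. Draw $\cP_{r/L}$ from its law given $(K,S,\cR_r)$. By the chain rule and \eqref{eq:cand},
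\[
H(\cA\mid K)+\E|\cA|\ln L\le\sum_rH(\cA_r\mid K,\cR_r)\le\sum_rH(\cA_r\cap\cP_{r/L}\mid K,\cP_{r/L})+o(n).
\]
Bound the $r$th entropy by the cross entropy with the product distribution that includes each $i\in\cP_{r/L}$ with odds $\omega_i/r$. As $\ln(1+x)\le x$ and $\ln(r/\omega_j)\ge0$, it is at most
\[
\E\Biggl[\sum_{j\in\cA_r}\ln\frac r{\omega_j}+\frac1r\sum_{i\in\cP_{r/L}}\omega_i\Biggr].
\]
Sum over $r$, and use $\frac1L\ln L!-\ln L\to-1$.
\end{IEEEproof}

We obtain candidate sets from three tests. They are devices of the proof and are not run by the decoder. Each test uses $Q$ independent repetitions, where $Q\to\infty$ slowly with $n$. Put $\zeta=Q^{-1/8}$.

\emph{Independence test} (both channels): Draw uniform vectors $\xi',\xi''$ that are equal on $\cR$ and independent on $\cB$, and complete them. Cell $i$ passes if the average of $\chi_i'\chi_i''$ over the repetitions is at most $\zeta^2$.

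\emph{Constancy test} (BDC): Let $\xi'$ equal $\xi$ on $\cB$ and be fresh and uniform on $\cR$, and complete it. Cell $i$ passes if $X_i'=Y_i$ in every repetition.

\emph{Zero test} (stuck-at 0 channel, only for $p\le1/2$): Let $\xi'=1$ on $\cB$. On $\cR$, let each coordinate be $-1$ independently with probability $1/(2(1-p))$. Complete $\xi'$. Cell $i$ passes if $X_i'=0$ in every repetition.

In all three tests each drawn vector is uniform given $S$, after averaging over $\cB$. From now on, $\cP_p$ is the set of cells in $\cV\setminus\cR$ that pass all the tests that apply.

\begin{lemma}\label{lem:tests}
If $Q$ grows slowly enough, then $\cP_p$ is a candidate set.
\end{lemma}
\begin{IEEEproof}
Take $Q$ with $Q\eta\to0$. Given $(S,\cB)$, the product $\chi_i'\chi_i''$ in the independence test has mean
\begin{equation}\label{eq:mean}
\sum_{J\subseteq\cR}\widehat F_i(J)^2 .
\end{equation}
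By Chebyshev's inequality, the average is within $\zeta^2/2$ of this mean with probability $1-o(1)$. For $j\in\cB$ the mean is at most $1-a_{jj}^2\le4\eta$, so $j$ passes with probability $1-o(1)$. A cell $j\in\cB$ can fail one of the other tests only if $\chi_j\ne\xi_j$, or if $\chi'_j\ne\xi_j'$ in some repetition. The expected number of such cells is at most $(Q+1)\eta n$. This proves the second condition in \eqref{eq:cand}.

For the first condition, consider the constancy test and the zero test. In the former, $\widetilde Y'$ is obtained by overwriting $\widetilde Y$ on $\cR$ with fresh bits. In the latter, $\widetilde Y'$ has fresh bits on $\cR$ and zeros elsewhere. In both cases the $Q$ strings $\widetilde Y'$ are independent of $S$ given $(K,\cR)$. By \eqref{eq:f3}, the $Q$ completions then add at most $Q\cdot o(n)$ information about $S$.

For one repetition of the independence test,
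\[
H(X',X''\mid T,\cR)\le H(X'\mid T)+H(X''_{\cR}\mid X',\cR)+H(X''\mid T)-H(X''_{\cR}\mid S,\cR).
\]
By \eqref{eq:f1} and Lemma~\ref{lem:couple}, this is at most $(2\gamma n-\E|\cR|)\ln2+o(n)$. On the other hand,
\[
H(X',X''\mid S,\cR)\ge H(\xi',\xi''\mid S,\cR)-o(n)=(2\gamma n-\E|\cR|)\ln2-o(n).
\]
Thus $I(S;X',X''\mid T,\cR)=o(n)$. Given $(S,\cR)$, the $Q$ pairs are independent of each other, of $K$, and of the other test. So they too add at most $Q\cdot o(n)$ information about $S$. None of these $o(n)$ terms depends on $Q$, so the total is $o(n)$ if $Q$ grows slowly enough.
\end{IEEEproof}

Given $S$, we sort the cells $i\in\cV$ by their Fourier weights $a_{ij}^2$ of degree one.
\begin{itemize}
\item \emph{Type 2:} $\cA$ can be split into two parts that each have weight at least $\zeta$.
\item \emph{Type 1:} There is no such split, but $a_{ij}^2\ge\zeta$ for some $j$. We call $j$ the \emph{partner} of $i$. The other weights sum to less than $\zeta$.
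\item \emph{Type 0:} All other cells. For these, $\sum_ja_{ij}^2<3\zeta$, since otherwise a greedy split would exist.
\end{itemize}

\begin{lemma}\label{lem:types}
Given $S$, the independence test has the following properties.
\begin{enumerate}
\item A cell of type 2 passes with probability at most $p^2+o(1)$.
\item A cell of type 1 whose partner is in $\cR$ passes with probability $o(1)$.
\item A cell with $\sum_{|J|=2}\widehat F_i(J)^2\ge\zeta$ passes with probability at most $1-(1-p)^2+o(1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A cell fails with probability $1-o(1)$ whenever \eqref{eq:mean} exceeds $2\zeta^2$. This gives the second claim. Next consider a family of $d$-element sets $J$ with total weight $W\ge\zeta$. The weight of those contained in $\cR$ has mean $(1-p)^dW$ and is at most $W$. It therefore exceeds $2\zeta^2$ with probability at least $(1-p)^d-2\zeta$. Taking $d=2$ gives the third claim. For the first, take $d=1$ for each part of the split, and note that the two resulting events are independent.
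\end{IEEEproof}

The other two tests will be handled by Cantelli's inequality. If $Z\in[-1,1]$ has mean $m\le0.9$ and variance at most $v$, then $P(Z\ge1-t)\le v/(v+(1-t-m)^2)$ for small $t>0$. Taking $t=Q^{-1/2}$ gives
\begin{equation}\label{eq:cantelli}
\E\Bigl(\frac{1+Z}2\Bigr)^{Q}\le\frac{v}{v+(1-m)^2}+o(1).
\end{equation}

Finally, put
\[
\kappa_i=\sum_{r=1}^L\frac1rP(i\in\cP_{r/L}\mid S).
\]
Then $\kappa_i=0$ outside $\cV$. Also $\kappa_j\le1$ for $j\in\cA$, since $j\in\cP_p$ requires $j\in\cB$. A bound $P(i\in\cP_p\mid S)\le\mu(p)+o(1)$ gives $\kappa_i\lesssim\int_0^1\mu(p)\,dp/p$, because in every case below $\mu(p)/p$ has uniformly bounded variation.

\subsection{Binary Defect Channel}

\begin{lemma}\label{lem:kappa}
For the BDC, a defect $i\in\cV$ satisfies
\[
\kappa_i\lesssim\begin{cases}
\frac12\ln2&\text{for type 0},\\[2pt]
\frac{1+g}{3+g}&\text{for type 1, where $g=a_{ij}^2$ and $j$ is the partner},\\[2pt]
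\frac14&\text{for type 2}.
\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
Given $(S,\cB,\xi)$, the cell passes the constancy test with probability $((1+Z_i)/2)^Q$, where
\begin{equation}\label{eq:Z}
Z_i=(-1)^{S_i}\sum_{J\subseteq\cB}\widehat F_i(J)\prod_{j\in J}\xi_j .
\end{equation}
Given $(S,\cB)$, the variable $Z_i$ has mean $o(1)$ and second moment $\sum_{J\subseteq\cB}\widehat F_i(J)^2$, and the two tests are independent.

For type 0, $\E[Z_i^2\mid S]=\sum_Jp^{|J|}\widehat F_i(J)^2\le p^2+o(1)$. By \eqref{eq:cantelli} we may take $\mu(p)=p^2/(1+p^2)$, which gives $\frac12\ln2$.

For type 1, Lemma~\ref{lem:types} lets us assume that $j\in\cB$, an event of probability $p$. Given this event, every nonempty $J\ne\{j\}$ lies in $\cB$ with probability at most $p$. So the second moment of $Z_i$ is at most $v+o(1)$, where $v=g+(1-g)p$. By \eqref{eq:cantelli} we may take $\mu(p)=pv/(1+v)$. The function $v/(1+v)$ is concave, and the average of $v$ over $p\in[0,1]$ is $(1+g)/2$. This gives $(1+g)/(3+g)$.

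For type 2, note that for every $\cB$ the constancy test is passed with probability at most $\E[(1+Z_i)/2\mid S,\cB]=1/2+o(1)$. By Lemma~\ref{lem:types} we may take $\mu(p)=p^2/2$, which gives $1/4$.
\end{IEEEproof}

\begin{theorem}\label{thm:BDC}
For $0<\beta<1$,
\begin{equation}\label{eq:BDClower}
R^*(\beta)\ge h(\beta)-\min\Bigl\{\frac\beta2,\ \gamma\log\frac{1+\gamma}{2\gamma}\Bigr\}.
\end{equation}
Consequently, $R^*(\beta)=h(\beta)-\beta/2$ for $\beta\le1/2$, and $R^*(\beta)=(1+\log e)\gamma+O(\gamma^2)$ as $\gamma\to0$.
\end{theorem}
\begin{IEEEproof}
Let $\cG=\{i\in\cV:X_i=Y_i\}$. This set is determined by $K$ and contains $\cA$. Apply Lemma~\ref{lem:reveal} with
\[
\omega_i=\Bigl(1+\max_{i'\in\cG\setminus\{i\}}\rho_{ii'}^2\Bigr)^{-1},
\]
where an empty maximum is zero. Let
\[
c(g)=\ln(1+g)-\frac g{1+g}.
\]
Since $c'(g)=g/(1+g)^2$, the function $c$ is increasing and convex on $[0,1]$. Also $c(0)=0$, so $c(g)\le g\,c(1)$, where $c(1)=\ln2-\frac12$.

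A cell $j\in\cA$ is hidden with probability $p$, independently of $K$. Its contribution to the expectation in \eqref{eq:reveal} is therefore at most the mean of
\begin{equation}\label{eq:charge}
\ln\frac1{\omega_j}-1+\omega_j=c\Bigl(\max_{i\in\cG\setminus\{j\}}\rho_{ij}^2\Bigr)\le\sum_{i\in\cG\setminus\cA}c(a_{ij}^2)+o(1),
\end{equation}
where we used \eqref{eq:rho}. We charge the term $c(a_{ij}^2)$ to cell $i$.

Each cell is charged at most $c(1)$ in total, so the cells of $\cN\setminus\cA$ contribute $o(n)$. Defects outside $\cV$ contribute nothing. Given $S$, a defect $i\in\cV$ lies in $\cG$ with probability $1/2+o(1)$. Up to $o(1)$, its charges and its own term in \eqref{eq:reveal} add up to at most
\begin{equation}\label{eq:cost}
\frac12\sum_{j\in\cA}c(a_{ij}^2)+\overline\omega_i\kappa_i,
\end{equation}
where $\overline\omega_i$ is any upper bound on $\omega_i$ that depends only on $S$. We now use Lemma~\ref{lem:kappa}.

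For type 0, the first term of \eqref{eq:cost} is $o(1)$. With $\overline\omega_i=1$, the total is $\lesssim\frac12\ln2$.

For type 2, with $\overline\omega_i=1$, the total is $\lesssim\frac12c(1)+\frac14=\frac12\ln2$.

For type 1, the partner always lies in $\cG$, so \eqref{eq:rho} allows $\overline\omega_i=1/(1+g)+o(1)$. The total is $\lesssim\frac12c(g)+1/(3+g)$. This is a convex function of $g$. It equals $\frac13<\frac12\ln2$ at $g=0$, and $\frac12\ln2$ at $g=1$.

Thus every defect costs $\lesssim\frac12\ln2$. Since $H(\cA\mid K)$ does not depend on $L$, it follows that $H(\cA\mid K)\le\frac12\beta n\ln2+o(n)$. Lemma~\ref{lem:reduce} now gives $R\ge h(\beta)-\beta/2$.

For the other bound, take all the weights equal to $\omega=2\gamma/(1+\gamma)$. Lemma~\ref{lem:kappa} gives $\kappa_i\lesssim1/2$ for every defect, so
\[
\frac1nH(\cA\mid K)\lesssim\gamma\Bigl(\ln\frac1\omega-1+\omega\Bigr)+\frac{\beta\omega}2=\gamma\ln\frac{1+\gamma}{2\gamma}.
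\]
This proves \eqref{eq:BDClower}. The two consequences follow from Theorem~\ref{thm:ach}. For the second we use $z(\gamma)=\gamma\log(1/\gamma)+O(\gamma^2)$ and $\beta\log(1/\beta)=\gamma\log e+O(\gamma^2)$.
\end{IEEEproof}

The next theorem shows that all of the saving comes from showing the table to the encoder.

\begin{theorem}\label{thm:dec}
If the encoder of the BDC may not read the table, then the least table rate that achieves capacity $\gamma$ is $h(\beta)$, for every $0<\beta<1$.
\end{theorem}
\begin{IEEEproof}
Any rate above $h(\beta)$ suffices to list $\cU$, after which the defects are erasures.

For the converse, note that $X$ is now independent of $S$. Fix $p<1$. Realize $\cB$ as $\cB^\circ\cap\cA$, where $\cB^\circ$ contains each normal cell independently with probability $p$. Assign each defect to one of $m$ parts, uniformly and independently, where $m$ is a constant with $\beta/m\le(1-p)\gamma$.

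For each part $\cD$, the set $\cB^\circ\cup\cD$ has the same law as a random subset of $\cN$. Since $X$ is independent of all these sets, \eqref{eq:f2} gives
\[
H(X_{\cD}\mid X_{\cB^\circ},S,\cB^\circ,\cD)\ge\E|\cD|\ln2-o(n).
\]
By Lemma~\ref{lem:couple}, this remains true with $\xi_{\cB}$ in place of $X_{\cB^\circ}$. Subadditivity of entropy and Pinsker's inequality, summed over the $m$ parts, then give $\E\sum_{i\in\cU}Z_i^2=o(n)$ for the variables in \eqref{eq:Z}. Since $((1+Z_i)/2)^Q\le(3/4)^Q+4Z_i^2$, the expected number of defects in $\cP_p$ is $o(n)$.

The stage $p=1$ has weight $1/L$ in \eqref{eq:reveal}. So Lemma~\ref{lem:reveal} with all $\omega_i=1$ gives $H(\cA\mid K)=o(n)$, and Lemma~\ref{lem:reduce} gives $R\ge h(\beta)$.
\end{IEEEproof}

\subsection{Stuck-at 0 Channel}

Call two cells \emph{close}, written $i\sim i'$, if $\rho_{ii'}>3/4$. This relation is symmetric, reflexive, and determined by $T$. For large $n$ no cell is close to two elements of $\cA$, by \eqref{eq:rho} and $\sum_ja_{ij}^2\le1$.

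\begin{lemma}\label{lem:kappa0}
For the stuck-at 0 channel, every cell has $\kappa_i\lesssim1$. A cell that is close to no element of $\cA$ has $\kappa_i\lesssim0.85$.
\end{lemma}
\begin{IEEEproof}
We may assume that $i\in\cV$. Lemma~\ref{lem:types} gives $\kappa_i\lesssim1/2$ for type 2 and $\kappa_i\lesssim1$ for type 1.

Let $p\le1/2$ and $x=p/(1-p)$. Given $(S,\cB)$, the zero test is passed with probability $((1+Z)/2)^Q$, where
\[
Z=\sum_J\widehat F_i(J)\prod_{j\in J}u_j,\qquad u_j=\begin{cases}1,&j\in\cB,\\-x,&j\in\cR.\end{cases}
\]
Given $S$, the $u_j$ are independent, with mean zero and variance $x\le1$. Three cases remain. Their integrals are evaluated in the Appendix.

Suppose that $i$ has type 1 and is not close to its partner $j$. Then $a=a_{ij}\le4/5$ for large $n$. The restriction of $F_i$ to $\xi_j=1$ has mean $a+o(1)$ and is bounded by 1. Hence, given $j\in\cB$, the variable $Z$ has mean $a+o(1)$ and variance at most $x(1-a^2)+o(1)$. By \eqref{eq:cantelli}, the conditional probability of passing is, up to $o(1)$, at most
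\[
\frac{(1+a)x}{(1+a)x+1-a}\le\frac{9x}{9x+1}=\frac{9p}{1+8p}.
\]
For $p>1/2$ we use $\mu(p)=p$. Therefore
\begin{equation}\label{eq:i1}
\kappa_i\lesssim\int_0^{1/2}\frac{9p}{1+8p}\,dp+\frac12<0.84 .
\end{equation}

Suppose that $i$ has type 0 and $\sum_{|J|=2}\widehat F_i(J)^2\ge\zeta$. Then $Z$ has mean $o(1)$ and variance at most $x^2+o(1)$. Using \eqref{eq:cantelli} for $p\le1/2$ and Lemma~\ref{lem:types} for $p>1/2$, we get
\begin{equation}\label{eq:i2}
\kappa_i\lesssim\int_0^{1/2}\frac{p}{p^2+(1-p)^2}\,dp+\int_{1/2}^1(2-p)\,dp<0.85 .
\end{equation}

Otherwise $i$ has type 0 and $\sum_{|J|=2}\widehat F_i(J)^2<\zeta$. Then $Z$ has mean $o(1)$ and variance at most $x^3+o(1)$. Using $\mu(p)=1$ for $p>1/2$, we get
\begin{equation}\label{eq:i3}
\kappa_i\lesssim\int_0^{1/2}\frac{p^2}{p^3+(1-p)^3}\,dp+\ln2<0.84 .
\end{equation}
\end{IEEEproof}

The next lemma uses the fact that the number of cells close to a given cell is an integer. This is where the corners of $z$ come from. For an integer $\ell\ge1$, put
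\[
\theta=\ln(1+1/\ell),\qquad b=\ln\ell-\ell\theta,\qquad\phi(w)=w\ln\frac1w-bw-\theta .
\]
Note that $\ell\theta<1<(\ell+1)\theta$.

\begin{lemma}\label{lem:int}
Let $\sim$ be a symmetric relation on the cells, and let $w_i\ge0$. Suppose that $\sigma_i=\sum_{j\sim i}w_j\le1$ for every $i$. Then
\[
\sum_i\phi(w_i)\le\ln\frac1{\ell\theta}\cdot\sum_iw_i(1-\sigma_i).
\]
\end{lemma}
\begin{IEEEproof}
For every $y>0$ we have $w\ln(1/w)\le w\ln y-w+1/y$. Taking $y=\ell$, $y=\ell+1$, and $y=1/\theta$ gives
\begin{align}
\phi(w)&\le(1-\ell\theta)\bigl(\tfrac1\ell-w\bigr),\label{eq:t1}\\
\phi(w)&\le((\ell+1)\theta-1)\bigl(w-\tfrac1{\ell+1}\bigr),\label{eq:t2}\\
\phi(w)&\le\bigl(\ln\tfrac1{\ell\theta}-1+\ell\theta\bigr)w.\label{eq:t3}
\end{align}
Fix $j$. If at most $\ell$ cells $i$ satisfy $i\sim j$, sum \eqref{eq:t1} over them. Otherwise there are at least $\ell+1$ such cells, and the sum of \eqref{eq:t2} over them is nonpositive. In both cases $\sum_{i\sim j}\phi(w_i)\le(1-\ell\theta)(1-\sigma_j)$. Multiply by $w_j$ and sum over $j$. By symmetry,
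\[
\sum_i\sigma_i\phi(w_i)\le(1-\ell\theta)\sum_jw_j(1-\sigma_j).
\]
Now add $\sum_i(1-\sigma_i)\phi(w_i)$, and bound it by \eqref{eq:t3}.
\end{IEEEproof}

\begin{theorem}\label{thm:zero}
For $0<\beta<1$,
\[
\beta\log\frac1\beta\le R_0^*(\beta)\le h(\beta)-z(\gamma).
\]
The upper bound is attained for $\beta=1/2$ and for every $\beta\ge2/3$.
\end{theorem}
\begin{IEEEproof}
The upper bound is in Theorem~\ref{thm:ach}. Let $w_i=P(i\in\cA\mid T)$. Then $\sigma_i=\sum_{j\sim i}w_j$ is the conditional probability that $i$ is close to an element of $\cA$, so $\sigma_i\le1$. Lemma~\ref{lem:reveal} with $\omega_i=w_i$, together with Lemma~\ref{lem:kappa0}, gives
\begin{equation}\label{eq:w}
\frac1nH(\cA\mid T)\lesssim\frac1n\E\sum_i\Bigl[w_i\ln\frac1{w_i}-0.15\,w_i(1-\sigma_i)\Bigr].
\end{equation}
Here $\E\sum_iw_i=\gamma n-o(n)$. By concavity, the right side is at most $\gamma\ln(1/\gamma)+o(1)$. Lemma~\ref{lem:reduce} then gives the lower bound $\beta\log(1/\beta)$. At $\beta=1/2$ the two bounds agree.

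For $\beta\ge2/3$, choose $\ell\ge3$ with $1/(\ell+1)\le\gamma\le1/\ell$. The product $\ell\theta$ increases with $\ell$, so
\[
\ln\frac1{\ell\theta}\le-\ln\Bigl(3\ln\frac43\Bigr)<0.148 .
\]
By Lemma~\ref{lem:int}, the right side of \eqref{eq:w} is at most $b\gamma+\theta+o(1)$. By \eqref{eq:z}, $b\gamma+\theta=z(\gamma)\ln2$. Lemma~\ref{lem:reduce} completes the proof.
\end{IEEEproof}

By a \emph{single-letter formula with bounded alphabets} we mean a finite expression in the channel parameters and in the probabilities and entropies of random variables on fixed finite alphabets. It may use real constants, arithmetic operations, equality and inequality constraints, suprema, and infima. This includes formulas over any fixed number of channel uses.

\begin{corollary}\label{cor:nosl}
For the stuck-at 0 channel, neither $R_0^*(\beta)$ nor $C(\beta,R)$ is given by a single-letter formula with bounded alphabets.
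\end{corollary}
\begin{IEEEproof}
Either formula would make $R_0^*$ first-order definable in the real field with exponentiation. By Wilkie's theorem \cite{Wi}, every subset of $\mathbb R$ that is definable in this structure is a finite union of points and intervals. But $\gamma\log(1/\gamma)$ is strictly concave, and $z$ interpolates it at the points $1/\ell$. So Theorem~\ref{thm:zero} gives
\[
\{\beta\in[2/3,1):R_0^*(\beta)=\beta\log(1/\beta)\}=\{1-1/\ell:\ell=3,4,\ldots\},
\]
which is not such a union.
\end{IEEEproof}

\begin{remark}
Definability has been used before to rule out exact capacity expressions \cite{MIMO}, and certain networks are known to have uncomputable capacity; see \cite{Gauss} and its references. Corollary~\ref{cor:nosl} shows that single-letter formulas already fail for a binary memory with one writer and one reader. The bound on the alphabets matters. Without it, first-order formulas express the capacity regions of a wide class of networks \cite{Li}.
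\end{remark}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:num} evaluates Theorems~\ref{thm:ach}, \ref{thm:BDC}, \ref{thm:dec}, and \ref{thm:zero}, rounded to four decimals. An interval is shown where the exact value has not been determined. At $\beta=0.1$, showing the table of the BDC to the encoder shortens it by about 11\%. At $\beta=0.99$, it shortens the table by a factor of more than three.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Least Table Rate for Full Capacity, in Bits per Cell}
\label{tab:num}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\beta$ & BDC, decoder only & BDC, both sides & Stuck-at 0, both sides\\ \hline\hline
0.01 & 0.0808 & 0.0758 & [0.0664, 0.0708]\\ \hline
0.10 & 0.4690 & 0.4190 & [0.3322, 0.3690]\\ \hline
0.50 & 1.0000 & 0.7500 & 0.5000\\ \hline
0.90 & 0.4690 & [0.2231, 0.2368] & 0.1368\\ \hline
0.99 & 0.0808 & [0.0242, 0.0244] & 0.0144\\ \hline
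\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

A memory can be used at full capacity although neither the encoder nor the decoder can locate all of its defects. For the BDC with $\beta\le1/2$, an optimal table pairs each defect with a normal cell and stores an erasure syndrome of the stuck-at values. For the stuck-at 0 channel with $\beta=1/2$ or $\beta\ge2/3$, an optimal table is a perfect hash function for the normal cells.

Two ranges remain open: the BDC with $\beta>1/2$, and the stuck-at 0 channel with $\beta<2/3$, $\beta\ne1/2$. We also do not determine $C(\beta,R)$ below these thresholds, or the threshold for the binary defect and erasure channel of \cite{KK}.

\appendix[Evaluation of the Integrals]

Partial fractions give
\begin{align*}
\int_0^{1/2}\frac{9p}{1+8p}\,dp&=\frac9{16}-\frac9{64}\ln5<0.3362,\\
\int_0^{1/2}\frac{p}{1-2p+2p^2}\,dp&=\frac\pi8-\frac{\ln2}4<0.2195,\\
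\int_0^{1/2}\frac{p^2}{1-3p+3p^2}\,dp&=\frac16-\frac{\ln2}3+\frac{\pi}{9\sqrt3}<0.1372 .
\end{align*}
Adding $1/2$, $5/8$, and $\ln2$, respectively, bounds the expressions in \eqref{eq:i1}, \eqref{eq:i2}, and \eqref{eq:i3} by $0.8362$, $0.8445$, and $0.8304$.

\end{document}
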